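\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\barS}{\overline{S}}
\newcommand{\barP}{\overline{P}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pscal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Av}{Av}
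\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Exact Regularity Thresholds for the Sampler in Stochastic\\
Proximal Gradient Algorithms with Polynomial Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Stochastic Approximation Proximal-Gradient algorithm (SAPG) of Fort, Ollier and Samson maximizes a penalized concave criterion by smoothing Markov chain Monte Carlo averages. Its convergence theorem requires the Markov kernel to be Lipschitz in the parameter. We determine how far this requirement can be weakened. We keep the other assumptions, including a compact domain, Lipschitz targets and uniform geometric ergodicity. We take step sizes $\gamma_n\propto n^{-\alpha}$, smoothing weights $\delta_n\propto n^{-\beta}$ and batch sizes $m_n=\lceil m_\star n^c\rceil$, where $\beta,c\ge0$ and $(1+\beta)/2<\alpha\le1$. A concave modulus of continuity $\omega$ for the kernel then guarantees almost-sure convergence of the iterates, on every problem of the class, if and only if
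$\sum_n\gamma_nm_n^{-1}\omega(\gamma_n\delta_n/m_n)<\infty$.
For finite transition matrices with entries bounded away from zero, the exact condition is instead
$\sum_n\gamma_nm_n^{-3/2}\omega(\gamma_n\delta_n/\sqrt{m_n})<\infty$.
Necessity follows from examples with at most four parameters, at most eighteen states, and an $\ell^p$ penalty matched to the schedule. In particular, there are samplers with which SAPG converges and its unsmoothed version does not. Finally, for any such schedule with a fixed batch size and $\beta>0$, we construct a penalized log-linear model and a sampler, discontinuous across one hyperplane, for which SAPG almost surely fails to converge to the unique maximizer.
\end{abstract}

\section{Introduction}
We consider the computation of a point of
\begin{equation}\label{eq:problem}
\calL:=\argmax_{\theta\in\Theta}F(\theta),\qquad F:=\ell-g,
\end{equation}
under the following conditions.
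\begin{assumption}\label{H:g}
$\Theta\subset\rset^d$ is non-empty, compact and convex. The penalty $g$ is non-negative, convex and Lipschitz on $\Theta$, and equals $+\infty$ elsewhere.
\end{assumption}
\begin{assumption}\label{H:l}
$\ell$ is concave and continuously differentiable on $\Theta$, and
\[
\nabla\ell(\theta)=\nabla\phi(\theta)+\Psi(\theta)\barS(\theta),\qquad
\barS(\theta):=\int_\Zset S(z)\,\pi_\theta(\mathrm dz).
\]
Here $\pi_\theta$ is a probability measure on $\Zset$, $S:\Zset\to\rset^q$ is measurable, and $\nabla\phi$ and $\Psi$ are Lipschitz on $\Theta$.
\end{assumption}
Gradients of this form arise from log-linear models and from exponential-family models with latent variables. One usually estimates $\barS(\theta)$ by running a Markov kernel $P_\theta$ with invariant law $\pi_\theta$. The Monte Carlo Proximal-Gradient algorithm (MCPG), analyzed by Atchad\'e, Fort and Moulines \cite{AFM}, averages a batch of $m_n$ draws and makes a proximal-gradient step of size $\gamma_n$. The algorithm SAPG of Fort, Ollier and Samson \cite{FOS} first smooths the batch averages, with weight $\delta_n$ on the newest one.

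When the draws are Markovian, the convergence theorem for SAPG \cite[Theorem 6]{FOS} assumes that both $\theta\mapsto\pi_\theta$ and $\theta\mapsto P_\theta$ are Lipschitz. The first property belongs to the model. The second belongs to the implementation, and it can fail in a smooth model, for instance when the scanning order of a Gibbs sampler depends on the signs or the ranks of the current coefficients. We ask which modulus of continuity $\omega$ of the kernel is really needed, and whether smoothing changes the answer.

\bigskip

For the polynomial schedules of H\ref{H:steps} below, and under the other assumptions of \cite{FOS}, we show that the iterates converge almost surely on every problem if and only if
\begin{equation}\label{eq:b}
\sum_n\gamma_nb_n<\infty,\qquad b_n:=\frac1{m_n}\,\omega\Big(\frac{\gamma_n\delta_n}{m_n}\Big).
\end{equation}
In the subclass of finite transition matrices with entries bounded away from zero, the exact condition is
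\begin{equation}\label{eq:bplus}
\sum_n\gamma_nb_n^+<\infty,\qquad b_n^+:=\frac1{m_n^{3/2}}\,\omega\Big(\frac{\gamma_n\delta_n}{\sqrt{m_n}}\Big).
\end{equation}
The parameter may move by $\gamma_n$ in one iteration, and the usual analysis evaluates $\omega$ at that distance. Most of this motion, however, can be predicted several mixing times in advance, and predictable motion is harmless. The scale that matters in \eqref{eq:b} is the influence $\gamma_n\delta_n/m_n$ of a single draw. To prove necessity, we construct problems in which this very small influence can be read from the current parameter alone.

\bigskip

The closest earlier results are sufficient conditions. For MCPG, \cite[Theorems 4 and 6]{AFM} require either a Lipschitz kernel or $\sum_n\gamma_n/m_n<\infty$. H\"older kernels are treated for unsmoothed stochastic approximation in \cite{BMP,AMP,AV,FMSV}. With exponent $a$, bounded noise and $\gamma_n\propto n^{-\alpha}$, the condition of \cite{FMSV} is $\alpha(1+a)>1$. This agrees with \eqref{eq:b} when $\delta_n=m_n=1$, so sufficiency in that case is classical. Non-smooth families are handled in \cite{AV} through random step sizes, and the difficulty of rapidly varying kernels is discussed in \cite[Section 6.2]{CM}. It is also well known that switching between kernels with a common target can bias a chain; see \textit{e.g.} \cite{RR}. In those examples the adaptation rule is chosen freely, whereas here it has to be the SAPG recursion of a concave problem. We have not found the dependence on $\delta_n$ and $m_n$ in \eqref{eq:b} and \eqref{eq:bplus}, or the matching examples, in the literature.

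Our sufficiency proofs adapt the Poisson equation and perturbed test function methods \cite{BMP,KY}, and use Nummelin's splitting \cite{Num}. The reduction of convergence to that of a few noise series follows \cite[Theorem 2]{AFM}.

Section~\ref{sec:algo} recalls the algorithms. Section~\ref{sec:results} states the results and Section~\ref{sec:examples} describes the examples. The proofs are in the appendix.

\section{The MCPG and SAPG algorithms}\label{sec:algo}
It is convenient to number all the draws consecutively. Set $t_0:=0$, $t_n:=m_1+\dots+m_n$ and $I_n:=\{t_{n-1}+1,\dots,t_n\}$. The initial values $\theta_0\in\Theta$, $S_0^\sa\in\rset^q$ and $Z_0\in\Zset$ are deterministic. Iteration $n\ge1$ of SAPG draws $Z_t\sim P_{\theta_{n-1}}(Z_{t-1},\cdot)$ successively for $t\in I_n$, and computes
\begin{align}
S_n^\mc&:=\frac1{m_n}\sum_{t\in I_n}S(Z_t),\qquad
S_n^\sa:=(1-\delta_n)S_{n-1}^\sa+\delta_nS_n^\mc,\label{eq:S}\\
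\theta_n&:=\Prox_{\gamma_n,g}\big(\theta_{n-1}+\gamma_n\{\nabla\phi(\theta_{n-1})+\Psi(\theta_{n-1})S_n^\sa\}\big),\label{eq:theta}
\end{align}
where $\Prox_{\gamma,g}(\theta):=\argmin_u\{g(u)+\|u-\theta\|^2/(2\gamma)\}$. MCPG is the case $\delta_n\equiv1$. We write $\G_t:=\sigma(Z_1,\dots,Z_t)$ and $\F_n:=\G_{t_n}$. All kernels are jointly measurable in $(\theta,z)$.

\section{Exact conditions for convergence}\label{sec:results}
For a function $W\ge1$, set $|f|_W:=\sup_\Zset\|f\|/W$ and $\|\nu\|_W:=\int W\,\mathrm d|\nu|$.
\begin{assumption}\label{H:erg}
$P_\theta$ leaves $\pi_\theta$ invariant. There exist a measurable $W:\Zset\to[1,\infty)$, $\lambda,\rho\in(0,1)$ and $C<\infty$ such that, for all $\theta,\theta'\in\Theta$, $z\in\Zset$ and $k\ge0$,
\begin{enumerate}[a)]
\item $|S|_{\sqrt W}<\infty$ and $P_\theta W\le\lambda W+C$;
\item $\|P_\theta^k(z,\cdot)-\pi_\theta\|_W\le C\rho^kW(z)$;
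\item $\|\pi_\theta-\pi_{\theta'}\|_{\sqrt W}\le C\|\theta-\theta'\|$.
\end{enumerate}
\end{assumption}
Conditions H\ref{H:g} to H\ref{H:erg} are the setting of \cite[Theorem 6]{FOS} without the Lipschitz property of the kernel. We have written their bound $\|\Prox_{\gamma,g}(\theta)-\theta\|\le C\gamma$ in the equivalent form that $g$ is Lipschitz on its domain, and we take $\lambda<1$, as their proofs do.

A \emph{modulus} is a non-decreasing concave function $\omega:[0,\infty)\to[0,1]$ that vanishes at $0$ and only there. We allow $\omega(0+)>0$. The choice $\omega=\ind_{(0,\infty)}$ imposes no continuity in the next condition.
\begin{assumption}\label{H:mod}
There exists $C<\infty$ such that, for all $\theta,\theta'\in\Theta$ and $z\in\Zset$,
\[
\|P_\theta(z,\cdot)-P_{\theta'}(z,\cdot)\|_{\sqrt W}\le C\,\omega(\|\theta-\theta'\|)\sqrt{W(z)}.
\]
\end{assumption}
\begin{assumption}\label{H:steps}
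$\gamma_n=\gamma_\star n^{-\alpha}$, $\delta_n=\delta_\star n^{-\beta}$ and $m_n=\lceil m_\star n^c\rceil$, with $\gamma_\star,m_\star>0$, $\delta_\star\in(0,1]$, $\beta,c\ge0$ and $(1+\beta)/2<\alpha\le1$.
\end{assumption}
This is the range of $(\alpha,\beta)$ given in \cite[Section 3]{FOS}. It contains MCPG, for which $\beta=0$ and $\delta_\star=1$. The last condition is optional. It holds, for example, for a full Gibbs sweep in a finite Markov random field with positive probabilities, whatever the scanning order.
\begin{assumption}\label{H:pos}
$\Zset$ is finite and $\inf_{\theta,z,z'}P_\theta(z,z')>0$.
\end{assumption}

\begin{theorem}\label{th:upper}
Assume H\ref{H:g} to H\ref{H:steps}. Assume also that either
\begin{enumerate}[a)]
\item $\sum_n\gamma_nb_n<\infty$, or
\item H\ref{H:pos} holds and $\sum_n\gamma_nb_n^+<\infty$.
\end{enumerate}
Then $\theta_n$ converges almost surely to a point of $\calL$.
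\end{theorem}
The proof is in Appendix~\ref{app:upper}. Our main result is that neither condition can be weakened, for any modulus and any schedule in H\ref{H:steps}.

\begin{theorem}\label{th:lower}
Assume H\ref{H:steps}, and let $\omega$ be a modulus with $\sum_n\gamma_nb_n=\infty$. There exist two problems satisfying H\ref{H:g} to H\ref{H:mod}, with $d\le4$, $|\Zset|\le18$, a target $\pi$ independent of $\theta$, and $P_\theta^3(z,\cdot)=\pi$, such that the following holds.
\begin{enumerate}[(i)]
\item In the first problem, $\theta=(y,x)$ with $x$ in the unit disc. For all initial values with $\|x_0\|=1$, almost surely every point of the unit circle is a limit point of $x_n$.
\item In the second problem, $\calL=\{0\}$. For all initial values, $\limsup_n\|\theta_n\|/b_n>0$ almost surely.
\end{enumerate}
If $\sum_n\gamma_nb_n^+=\infty$, the same holds with $b_n^+$ in place of $b_n$, for two problems that also satisfy H\ref{H:pos}, with $|\Zset|=6$ and $P_\theta^2(z,\cdot)=\pi$.
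\end{theorem}
The proof is in Appendix~\ref{app:lower}. Part (i) contradicts convergence of the iterates, which is the conclusion of \cite[Theorem 6]{FOS}. It makes no claim about the values $F(\theta_n)$. Part (ii) bounds the error from below when the maximizer is unique, and excludes convergence to it when $c=0$ and $\omega(0+)>0$.

Taking $\omega(u)=\min(u^a,1)$ for $u>0$ gives the critical H\"older exponents. The value $a=0$ means that no continuity is assumed.
\begin{corollary}\label{cor}
Assume H\ref{H:steps} and let $a\in[0,1]$. SAPG converges almost surely to a point of $\calL$, from all initial values and on all problems satisfying H\ref{H:g} to H\ref{H:mod} with this modulus, if and only if
\[
a>\frac{1-\alpha-c}{\alpha+\beta+c}.
\]
Among the problems that also satisfy H\ref{H:pos}, this holds if and only if
\[
a>\frac{1-\alpha-3c/2}{\alpha+\beta+c/2}.
\]
\end{corollary}

This separates the two algorithms. Take $c=0$, $\beta>0$ and
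\[
\frac{1-\alpha}{\alpha+\beta}<a\le\frac{1-\alpha}{\alpha}.
\]
On the problem that Theorem~\ref{th:lower}(i) provides for MCPG, the iterates of MCPG almost surely do not converge. Those of SAPG, run with the same sampler, step sizes and batch size, almost surely do. For the exponents $(\alpha,\beta)=(0.75,0.499)$ of \cite[Section 5]{FOS}, smoothing lowers the critical exponent from $1/3$ to about $1/5$.

Under H\ref{H:pos} and without any continuity, the exact condition is $\sum_n\gamma_nm_n^{-3/2}<\infty$, which is weaker than the condition $\sum_n\gamma_n/m_n<\infty$ of \cite{AFM}. It still excludes a fixed batch size. The next theorem shows that this failure occurs for an actual likelihood, even when $\delta_n\to0$.

\begin{theorem}\label{th:loglin}
Assume H\ref{H:steps} with $\beta>0$ and $c=0$. There exist a log-linear model with six states and three parameters, a data set, a penalty and a sampler such that
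\begin{enumerate}[a)]
\item H\ref{H:g} to H\ref{H:erg} and H\ref{H:pos} hold, $\ell$ being the average log-likelihood, and $\calL=\{0\}$;
\item $\theta\mapsto P_\theta$ is smooth on each side of a hyperplane;
\item for all initial values, $\PP(\lim_n\theta_n=0)=0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:loglin}.

\section{Construction of the examples}\label{sec:examples}
The parameter is $\theta=(y,x)$ and $S$ has two components. We write $S_n^\sa=(X_n,Y_n)$. The block $y$ is driven by $X_n$, and is designed so that a linear form $D(y_n)$ is correlated with the latest draws. The sampler converts this correlation into a bias of $Y_n$, which drives $x$.

\subsection{Two samplers}
Let $K\ge2$, and let $\mu$ be the law on $\{-K,0,K\}$ with $\mu(\pm K)=1/(2K^2)$. It is symmetric, with variance $1$ and first absolute moment $1/K$. Set $\kappa(u):=\frac12\sign(u)\,\omega(|u|)$. Since $\omega$ is non-decreasing and subadditive,
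\begin{equation}\label{eq:kappa}
|\kappa(u)-\kappa(u')|\le\omega(|u-u'|).
\end{equation}
Below, $\xi$ and $\xi^-$ range over $\{-K,0,K\}$, and $\chi$ over $\{-1,1\}$.

\paragraph{The positive sampler.} Here $z=(\xi,\chi)$, $\pi(z):=\mu(\xi)/2$, and
\[
S(z):=(\xi,\chi),\qquad
P_\theta(z,\tilde z):=\pi(\tilde z)\Big(1+\kappa(D(y))\frac{\xi\tilde\chi}K\Big).
\]
Under $\pi$, the variables $\xi$, $\chi$ and $\xi\chi$ are centered. Hence $P_\theta$ is a Markov kernel, $\pi P_\theta=\pi$ and $P_\theta^2=\pi$. Moreover $P_\theta\ge\pi/2$, so H\ref{H:pos} holds.

\paragraph{The shift sampler.} Here $z=(\xi^-,\xi,\chi)$, $\pi(z):=\mu(\xi^-)\mu(\xi)/2$, and
\[
S(z):=(\xi-\xi^-,\chi),\qquad
P_\theta(z,\tilde z):=\ind_{\{\tilde\xi^-=\xi\}}\,\frac{\mu(\tilde\xi)}2\Big(1+\kappa(D(y))\frac{\xi^-\tilde\chi}K\Big).
\]
If $(\xi^-,\xi)$ has law $\mu\otimes\mu$, then the next state has law $\pi$. Hence $\pi P_\theta=\pi$ and $P_\theta^3=\pi$.

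\medskip

Both samplers have $\barS\equiv0$ and satisfy H\ref{H:erg} and H\ref{H:mod} with $W\equiv1$. In both, $\xi_t$ has law $\mu$ and is independent of $\G_{t-1}$.

\subsection{The block $y$}
For $p\in[1,2)$ and $R>0$, let $g_0(u):=|u|^p/p$ on $[-R,R]$ and $g_0:=+\infty$ elsewhere. This is a bridge penalty \cite{FF} on an interval, and the lasso when $p=1$. We use three designs.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cllccc}
\hline
Design&Sampler&Used when&$p-1$&Penalty on $y$&$D(y)$\\
\hline
I&shift&$c>0$&$\frac{\beta+c}{\alpha+\beta+c}$&$g_0(y)$&$y$\\
II&positive&$\beta=0$&$\frac{c}{2\alpha+c}$&$g_0(y)$&$y$\\
III&positive&$\beta>0$&$\frac{\beta+c}{2\alpha+\beta+c}$&$g_0(y^{(1)})+2g_0(y^{(2)})$&$y^{(2)}-y^{(1)}$\\
\hline
\end{tabular}
\end{center}
Designs II and III serve for $b_n^+$, and Design I serves for $b_n$ when $c>0$. When $c=0$, the sequences $b_n$ and $b_n^+$ have the same order, so no other design is needed.

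In Designs I and II, $y=y^{(1)}$ is a scalar. In all designs, $\phi$ does not depend on $y$, and the row of $\Psi$ associated with $y^{(i)}$ is $(i,0)$. Thus
\begin{equation}\label{eq:y}
y_n^{(i)}=\Prox_{i\gamma_n,g_0}\big(y_{n-1}^{(i)}+i\gamma_nX_n\big).
\end{equation}
In Designs I and II, the last batch makes a substantial contribution to $X_n$, and the penalty keeps $y_n$ at the scale of one step. In Design III, the last batch makes a vanishing relative contribution to $X_n$. There the two coordinates track the same function of $X_n$ with different delays, so their difference responds to the \emph{increment} of $X_n$. This is a non-linear version of the familiar device of subtracting two moving averages.

\subsection{The block $x$}
For Theorem~\ref{th:lower}(i), $x$ is constrained to the closed unit disc, with no further penalty. We take $\ell=\phi=0$, and the rows of $\Psi$ associated with $x$ form the matrix $(0,x^\perp)$, where $x^\perp$ is $x$ rotated by a right angle. With $\Pi$ the projection on the constraint set,
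\begin{equation}\label{eq:x1}
x_n=\Pi\big(x_{n-1}+\gamma_nY_n\,x_{n-1}^\perp\big).
\end{equation}
For Theorem~\ref{th:lower}(ii), $x$ is constrained to $[-2,2]$, $\ell=\phi=-x^2/2$, and the row of $\Psi$ is $(0,1)$. Then $\calL=\{0\}$ and
\begin{equation}\label{eq:x2}
x_n=\Pi\big(x_{n-1}+\gamma_n(Y_n-x_{n-1})\big).
\end{equation}
Both problems satisfy H\ref{H:g} and H\ref{H:l}.

\subsection{The induced bias}\label{sec:bias}
Define
\[
(\zeta_n,\eta_n):=
\begin{cases}
\big(\xi_{t_n},\ \delta_n/m_n\big)&\text{for the shift sampler},\\[2pt]
\big(m_n^{-1/2}\sum_{t\in I_n}\xi_t,\ \delta_n/\sqrt{m_n}\big)&\text{for the positive sampler},
\end{cases}
\qquad\tau_n:=\gamma_n\eta_n.
\]
The variable $\zeta_n$ is symmetric, has variance $1$ and is independent of $\F_{n-1}$. We have $X_n=r_n+\eta_n\zeta_n$ with $r_n$ measurable with respect to $\F_{n-1}$. Indeed, $r_n=(1-\delta_n)X_{n-1}$ for the positive sampler. For the shift sampler the batch sum telescopes, and $r_n=(1-\delta_n)X_{n-1}-\eta_n\zeta_{n-1}$.

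Let $D_n(\zeta)$ be the value of $D(y_n)$ obtained from \eqref{eq:y} when $X_n$ is replaced by $r_n+\eta_n\zeta$. The function $D_n$ is $\F_{n-1}$-measurable and $3\tau_n$-Lipschitz. Set
\begin{equation}\label{eq:B}
B_n:=\frac{\PE[\zeta_n\kappa(D_n(\zeta_n))\,|\,\F_{n-1}]}{\omega(\tau_n)}
=\PE\Big[\zeta_n\frac{\kappa(D_n(\zeta_n))-\kappa(D_n(-\zeta_n))}{2\omega(\tau_n)}\,\Big|\,\F_{n-1}\Big].
\end{equation}
By \eqref{eq:kappa} and the concavity of $\omega$, the last integrand is at most $|\zeta_n|(1+6|\zeta_n|)/2$ in absolute value. Hence $|B_n|\le4$.

\begin{proposition}\label{prop:key}
Assume H\ref{H:steps}. In each design, there exist $K\ge2$, $R_0>0$ and $B_\star>0$ such that, for all $R\in(0,R_0]$, all initial values and all $k\ge0$,
\[
\liminf_N\frac1N\sum_{n\le N}\PE[B_n\,|\,\F_k]\ge B_\star\qquad\text{almost surely}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:key}.

\section{Conclusion}
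For the schedules of H\ref{H:steps}, the Lipschitz condition on the kernel in \cite{FOS} can be replaced by \eqref{eq:b}, or by \eqref{eq:bplus} under H\ref{H:pos}, and by no weaker condition on its modulus. These thresholds are worst cases over the respective classes. Our samplers are not reversible, and the exponent of the penalty depends on the schedule. We do not determine the thresholds for reversible samplers, for the lasso alone when $\beta+c>0$, or for exponential-family likelihoods alone. For the last class, our only lower bound is Theorem~\ref{th:loglin}.

\appendix
\bigskip
\noindent\textbf{\large Appendix}

\section{Technical lemmas}
The letter $C$ denotes a finite constant that may change from line to line. Concavity gives $\omega(uv)\le(1+u)\omega(v)$ for $u,v\ge0$, and $v\le C\omega(v)$ for bounded $v$.

Under H\ref{H:steps}, we have $\beta<1$, the ratio $\gamma_n/\delta_n$ decreases, and $\sum_n\gamma_n^2/\delta_n<\infty$. With $\Delta_{j:n}:=\prod_{i=j}^n(1-\delta_i)$ and empty products equal to $1$,
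\begin{equation}\label{eq:Delta}
\sum_{j\le n}\delta_j\Delta_{j+1:n}\le1,\qquad
\Delta_{\lfloor n/2\rfloor+1:n}\le e^{-n\delta_n/2},\qquad
\sup_j\ \delta_j\sum_{n\ge j}\Delta_{j+1:n}<\infty.
\end{equation}
The first sum telescopes, and the second bound follows from $1-u\le e^{-u}$. In the third sum, the terms $n<2j$ add up to at most $1/\delta_{2j}$, and the others are controlled by the second bound.

If $U_n$ is $\F_{n+1}$-measurable and bounded in $L_2$, then
\begin{equation}\label{eq:mart}
\sum_n\gamma_{n+1}\big(U_n-\PE[U_n|\F_n]\big)\quad\text{and}\quad
\sum_n\gamma_{n+1}\big(U_n-\PE[U_n|\F_{n-1}]\big)\quad\text{converge a.s.}
\end{equation}
Indeed, the first series is a martingale bounded in $L_2$, and the second is the sum of two such martingales.

\begin{lemma}\label{lem:reduce}
Assume H\ref{H:g} to H\ref{H:erg} and H\ref{H:steps}. Set $\Lambda_n:=1+\|S_{n-1}^\sa\|+m_n^{-1}\sum_{t\in I_n}\|S(Z_t)\|$.
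\begin{enumerate}[(i)]
\item $\sup_t\PE W(Z_t)<\infty$, $\sup_n\PE\Lambda_n^2<\infty$ and $\|\theta_n-\theta_{n-1}\|\le C\gamma_n\Lambda_n$.
\item For every Lipschitz $A:\Theta\to\rset^q$, the series $\sum_n\gamma_n\pscal{A(\theta_{n-1})}{S_n^\sa-S_n^\mc}$ converges a.s.
\item Suppose that, for every Lipschitz $A:\Theta\to\rset^q$,
\begin{equation}\label{eq:goal}
\sum_n\gamma_n\pscal{A(\theta_{n-1})}{S_n^\mc-\barS(\theta_{n-1})}\quad\text{converges a.s.}
\end{equation}
Then $\theta_n$ converges a.s.\ to a point of $\calL$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The drift inequality gives the first bound. The second follows from $\|S\|^2\le CW$ and convexity. The proximal map is non-expansive and, by H\ref{H:g}, moves each point of $\Theta$ by at most $C\gamma$. Hence \eqref{eq:theta} implies, whatever the value of $S_n^\sa$,
\begin{equation}\label{eq:step}
\|\theta_n-\theta_{n-1}\|\le C\gamma_n(1+\|S_n^\sa\|).
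\end{equation}
Finally, $1+\|S_n^\sa\|\le\Lambda_n$.

(ii) By \eqref{eq:S}, $\gamma_n(S_n^\mc-S_n^\sa)=\epsilon_n(S_n^\sa-S_{n-1}^\sa)$ with $\epsilon_n:=\gamma_n/\delta_n-\gamma_n$. This sequence has bounded variation. We sum by parts. By (i),
\[
\PE\big[\|\epsilon_{n+1}A(\theta_n)-\epsilon_nA(\theta_{n-1})\|\,\|S_n^\sa\|\big]\le C\big(|\epsilon_{n+1}-\epsilon_n|+\gamma_n^2/\delta_n\big),
\]
which is summable. For the boundary term, set $Q_n:=(\gamma_n/\delta_n)^2\|S_n^\sa\|^2$. Convexity gives
\[
Q_n\le(1-\delta_n)Q_{n-1}+(\gamma_n^2/\delta_n)\|S_n^\mc\|^2.
\]
The last term is a.s.\ summable and $\sum_n\delta_n=\infty$, so $Q_n\to0$ a.s.

(iii) Set $\varepsilon_n:=\Psi(\theta_{n-1})(S_n^\sa-\barS(\theta_{n-1}))$. By (ii) and \eqref{eq:goal}, the series $\sum_n\gamma_n\varepsilon_n$ and $\sum_n\gamma_n\pscal{\varepsilon_n}{\theta_{n-1}}$ converge a.s., and so does $\sum_n\gamma_n^2\Lambda_n^2$. Fix an outcome for which all three converge. For $\theta_\star\in\calL$, the optimality of $\theta_n$ in \eqref{eq:theta} gives
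\[
\|\theta_n-\theta_\star\|^2\le\|\theta_{n-1}-\theta_\star\|^2+2\gamma_n\big\{g(\theta_\star)-g(\theta_n)+\pscal{\nabla\ell(\theta_{n-1})+\varepsilon_n}{\theta_n-\theta_\star}\big\}.
\]
Replace $\theta_n$ by $\theta_{n-1}$ inside the braces, using (i), and apply the concavity of $\ell$:
\[
\|\theta_n-\theta_\star\|^2\le\|\theta_{n-1}-\theta_\star\|^2-2\gamma_n\{F(\theta_\star)-F(\theta_{n-1})\}+2\gamma_n\pscal{\varepsilon_n}{\theta_{n-1}-\theta_\star}+C\gamma_n^2\Lambda_n^2.
\]
Thus $\|\theta_n-\theta_\star\|$ converges for every $\theta_\star\in\calL$, and $\sum_n\gamma_n\{\max F-F(\theta_{n-1})\}<\infty$. Since $\sum_n\gamma_n=\infty$ and $F$ is continuous on the compact set $\Theta$, some limit point of $\theta_n$ lies in $\calL$. We conclude by taking it as $\theta_\star$.
\end{proof}

Set $\barP_\theta:=P_\theta-\pi_\theta$, and measure operators in the norm induced by $|\cdot|_{\sqrt W}$. The Cauchy--Schwarz inequality gives $\|\nu\|_{\sqrt W}^2\le\|\nu\|_1\|\nu\|_W$. Therefore H\ref{H:erg} and H\ref{H:mod} imply
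\begin{equation}\label{eq:op}
\|\barP_\theta^k\|\le C\rho^{k/2},\qquad\|\barP_\theta-\barP_{\theta'}\|\le C\omega(\|\theta-\theta'\|).
\end{equation}

\begin{lemma}\label{lem:V}
Assume H\ref{H:g}, H\ref{H:erg}, H\ref{H:mod} and $\omega(0+)=0$. There exist $\epsilon_0>0$ and $\varrho\in(0,1)$ with the following property. Call a sequence $\bu=(u_k)_{k\ge1}$ in $\Theta$ \emph{slow} if $\sup_k\|u_{k+1}-u_k\|\le\epsilon_0$, and set
\[
V(\bu):=\sum_{k\ge1}\barP_{u_1}\cdots\barP_{u_k}S.
\]
Then, for all slow $\bu$ and $\bu'$,
\[
|V(\bu)|_{\sqrt W}\le C,\qquad\pi_{u_1}V(\bu)=0,\qquad
|V(\bu)-V(\bu')|_{\sqrt W}\le C\sum_{k\ge1}\varrho^k\omega(\|u_k-u_k'\|).
\]
\end{lemma}
\begin{proof}
Choose $k_0$ with $\sup_\theta\|\barP_\theta^{k_0}\|\le1/4$. By \eqref{eq:op}, a product of $k_0$ consecutive factors along a slow sequence differs from the $k_0$-th power of its first factor by at most $C\omega(k_0\epsilon_0)$. This is at most $1/4$ for small $\epsilon_0$. Hence every product of $k$ consecutive factors has norm at most $C\varrho^k$, with $\varrho:=2^{-1/k_0}$. This proves the first claim. The second follows from $\pi_{u_1}\barP_{u_1}=0$. For the third, change the factors one at a time. The two products of length $k$ then differ by at most $C\varrho^k\sum_{j\le k}\omega(\|u_j-u_j'\|)$, and we sum over $k$.
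\end{proof}

\begin{lemma}\label{lem:weight}
Let $\varsigma>0$, and let $e_n,v_n,f_n$ be non-negative numbers such that, for $n\ge1$,
\[
e_n+v_n\le e_{n-1}+f_n,\qquad\varsigma2^{\varsigma+1}e_n\le nv_n.
\]
Then $\sum_{n=1}^Nn^\varsigma v_n\le2e_0+2\sum_{n=1}^Nn^\varsigma f_n$ for all $N$.
\end{lemma}
\begin{proof}
Multiply the first inequality by $n^\varsigma$ and sum. The terms left by the summation by parts satisfy
$((n+1)^\varsigma-n^\varsigma)e_n\le\varsigma2^\varsigma n^{\varsigma-1}e_n\le n^\varsigma v_n/2$,
so they can be absorbed in the left-hand side.
\end{proof}
In each application we will have $e_n\le CR^{2-p}v_n/\gamma_n$. Since $p<2$ and $n\gamma_n\ge\gamma_\star$, the second hypothesis then holds for all small enough $R$.

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
By Lemma~\ref{lem:reduce}, it is enough to prove \eqref{eq:goal}.

\subsection{Case a)}
If $\omega(0+)>0$, the hypothesis implies $\sum_n\gamma_n/m_n<\infty$. By \eqref{eq:op},
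\[
\|\PE[S_n^\mc|\F_{n-1}]-\barS(\theta_{n-1})\|\le Cm_n^{-1}\sqrt{W(Z_{t_{n-1}})},
\]
and \eqref{eq:goal} follows from \eqref{eq:mart}. From now on $\omega(0+)=0$, and we write $\tau_n:=\gamma_n\delta_n/m_n$.

\paragraph{Forecasts.}
Let $(S_{k|t},\theta_{k|t})_{k\ge0}$ be the sequence produced by \eqref{eq:S}--\eqref{eq:theta} when $S(Z_j)$ is replaced by $0$ for every $j>t$. It is $\G_t$-measurable, and $\theta_{k|t}=\theta_k$ when $t_k\le t$. Let $n(t)$ be the index of the batch containing $t$, and set
\[
\bu^t:=\big(\theta_{n(t+k)-1\,|\,t}\big)_{k\ge1},\qquad
\tilde\bu^t:=\big(\theta_{n(t+k)-1\,|\,t-1}\big)_{k\ge1}.
\]
These are the forecasts, made at times $t$ and $t-1$, of the parameters used to draw $Z_{t+1},Z_{t+2},\dots$ The sequence $\bu^{t-1}$ consists of $\theta_{n(t)-1}$ followed by $\tilde\bu^t$.

For $t\in I_n$ and a constant $\epsilon>0$ to be chosen, define
\[
\Sigma_t:=1+\|S_{n-1}^\sa\|+\frac1{m_n}\sum_{j\in I_n,\,j\le t}\|S(Z_j)\|\le\Lambda_n,\qquad
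E_t:=\{\gamma_n\Sigma_t\le\epsilon\}\in\G_t.
\]
Since $\sum_n\gamma_n^2\Lambda_n^2<\infty$ a.s., almost surely $E_t$ holds for all large $t$. For $k\ge n$, both $1+\|S_{k|t}\|$ and $1+\|S_{k|t-1}\|$ are at most $\Sigma_t$. By \eqref{eq:step}, if $\epsilon$ is small enough, then $\bu^t$ is slow on $E_t$, and hence $\tilde\bu^t$ is slow on $E_{t-1}$.

For $k\ge n$ we also have $\|S_{k|t}-S_{k|t-1}\|\le\delta_n\|S(Z_t)\|/m_n$. By H\ref{H:l} and the non-expansiveness of the proximal map, on $E_t$,
\[
\|\theta_{k|t}-\theta_{k|t-1}\|\le(1+C_1\epsilon)\|\theta_{k-1|t}-\theta_{k-1|t-1}\|+C\tau_n\|S(Z_t)\|,
\]
where $C_1$ does not depend on $\epsilon$. The two forecasts agree at index $n-1$, and $n(t+k)\le n+k$. Consequently, on $E_t$,
\begin{equation}\label{eq:revision}
\|u_k^t-\tilde u_k^t\|\le Ck(1+C_1\epsilon)^k\,\tau_n\|S(Z_t)\|\,\ind_{\{k>t_n-t\}}.
\end{equation}
We fix $\epsilon$ so small that, in addition, $(1+C_1\epsilon)\varrho<\bar\varrho$ for some $\bar\varrho<1$.

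\paragraph{Decomposition of the error.}
Set $V_t:=V(\bu^t)$ on $E_t$ and $V_t:=0$ otherwise. For $t\ge2$, set $\tilde V_t:=V(\tilde\bu^t)$ on $E_{t-1}$ and $\tilde V_t:=0$ otherwise. The function $\tilde V_t$ is $\G_{t-1}$-measurable. For $t\in I_n$, we have $V_{t-1}=\barP_{\theta_{n-1}}(S+\tilde V_t)$ on $E_{t-1}$. Therefore, on this event,
\begin{equation}\label{eq:decomp}
S(Z_t)-\barS(\theta_{n-1})=M_t+\{V_{t-1}(Z_{t-1})-V_t(Z_t)\}+\pi_{\theta_{n-1}}\tilde V_t+(V_t-\tilde V_t)(Z_t),
\end{equation}
where $M_t:=(S+\tilde V_t)(Z_t)-P_{\theta_{n-1}}(S+\tilde V_t)(Z_{t-1})$. We take the scalar product with $\gamma_nm_n^{-1}A(\theta_{n-1})$, sum over $t\in I_n$ and then over $n$, and show that each of the four resulting series converges a.s.

The $M_t$ are martingale increments bounded in $L_2$. The first series converges because $\sum_n\gamma_n^2/m_n<\infty$.

The second term telescopes within each batch. The variables $V_{t_n}(Z_{t_n})$ are bounded in $L_2$, so $\gamma_nV_{t_n}(Z_{t_n})\to0$ a.s. Moreover,
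\[
\PE\Big[\Big\|\frac{\gamma_{n+1}}{m_{n+1}}A(\theta_n)-\frac{\gamma_n}{m_n}A(\theta_{n-1})\Big\|\,\|V_{t_n}(Z_{t_n})\|\Big]
\le C\Big(\frac{\gamma_n}{m_n}-\frac{\gamma_{n+1}}{m_{n+1}}+\gamma_n^2\Big).
\]
The second series converges by summation by parts.

The first entry of $\tilde\bu^t$ equals $\theta_{n-1}$ if $t<t_n$, and lies within $C\gamma_n\Lambda_n$ of it if $t=t_n$. By Lemma~\ref{lem:V} and H\ref{H:erg}c), the third term vanishes for $t<t_n$ and has norm at most $C\gamma_n\Lambda_n$ for $t=t_n$. The third series converges absolutely.

Finally, Lemma~\ref{lem:V} and \eqref{eq:revision} give, on $E_{t-1}\cap E_t$,
\begin{align*}
\|(V_t-\tilde V_t)(Z_t)\|
&\le C\sqrt{W(Z_t)}\sum_{k>t_n-t}\varrho^k\big(1+k(1+C_1\epsilon)^k\|S(Z_t)\|\big)\,\omega(\tau_n)\\
&\le C\bar\varrho^{\,t_n-t}\,\omega(\tau_n)W(Z_t).
\end{align*}
The sum of this bound over $t\in I_n$ has expectation at most $C\omega(\tau_n)$. Since $\sum_n\gamma_nm_n^{-1}\omega(\tau_n)<\infty$, the fourth series converges absolutely. This proves \eqref{eq:goal}.

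\subsection{Case b)}
If $c=0$, then $b_n$ and $b_n^+$ have the same order and case a) applies. Let $c>0$. Fix $n$ and set $H_\theta:=\sum_{j=1}^{m_{n+1}}\barP_\theta^jS$. By \eqref{eq:op} and the finiteness of $\Zset$, we have $\sup_z\|H_\theta\|\le C$ and $\sup_z\|H_\theta-H_{\theta'}\|\le C\omega(\|\theta-\theta'\|)$, uniformly in $n$. Moreover $\pi_\theta H_\theta=0$, and
\begin{equation}\label{eq:H}
\PE[S_{n+1}^\mc-\barS(\theta_n)\,|\,\F_n]=H_{\theta_n}(Z_{t_n})/m_{n+1}.
\end{equation}

We now condition on $\F_{n-1}$, denote the conditional expectation by $\PE'$, and write $\pi:=\pi_{\theta_{n-1}}$. By H\ref{H:pos}, there is a constant $\epsilon\in(0,1)$ such that $P_{\theta_{n-1}}=\epsilon\pi+(1-\epsilon)Q$, where $Q$ is a Markov kernel with $\pi Q=\pi$. Generate batch $n$ by tossing, at each step, an independent coin with success probability $\epsilon$. Draw from $\pi$ after a success and from $Q$ otherwise. Let $J$ be the number of successes. They cut the batch into an initial segment, possibly empty, and $J$ blocks, each starting with a success.

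Given $J\ge1$ and the time of the first success, the vector of block lengths is uniform among all vectors of $J$ positive integers with the prescribed sum. Given all the coins, the blocks are independent stationary $Q$-chains, independent of the initial segment. Hence, given $J$ and the initial segment, the $J$ blocks are exchangeable, \emph{including the last one}. Permuting them changes neither $S_n^\mc$ nor $\theta_n$. It follows that
\[
\PE'[H_{\theta_n}(Z_{t_n})]=\PE'[\hat\pi H_{\theta_n}],
\]
where $\hat\pi$ is the empirical law of the final states of the blocks. When $J=0$, we take for $\hat\pi$ the point mass at $Z_{t_n}$. Given the coins, the final states are i.i.d.\ with law $\pi$. Since $J$ is binomial,
\[
\PE'\|\hat\pi-\pi\|_1^2\le C\,\PE'[(1+J)^{-1}]\le C/m_n,\qquad
\|\PE'\hat\pi-\pi\|_1\le2(1-\epsilon)^{m_n}.
\]

Let $\tilde\theta$ be the value of $\theta_n$ obtained when $S_n^\mc$ is replaced by $\barS(\theta_{n-1})$. It is $\F_{n-1}$-measurable, and $\|\theta_n-\tilde\theta\|\le C\gamma_n\delta_n\|S_n^\mc-\barS(\theta_{n-1})\|$. Expanding the square and using \eqref{eq:op} gives $\PE'\|S_n^\mc-\barS(\theta_{n-1})\|^2\le C/m_n$. Therefore
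\[
\PE'\big[\omega(\|\theta_n-\tilde\theta\|)^2\big]\le C\omega(\gamma_n\delta_n/\sqrt{m_n})^2.
\]
Now write
\[
\hat\pi H_{\theta_n}=(\hat\pi-\pi)(H_{\theta_n}-H_{\tilde\theta})+(\hat\pi-\pi)H_{\tilde\theta}+(\pi-\pi_{\theta_n})H_{\theta_n}.
\]
We apply the Cauchy--Schwarz inequality to the first term and H\ref{H:erg}c) to the last. With \eqref{eq:H}, this yields
\[
\big\|\PE[S_{n+1}^\mc-\barS(\theta_n)\,|\,\F_{n-1}]\big\|\le C\big(b_n^++(1-\epsilon)^{m_n}+\gamma_n\big).
\]
The right-hand side is summable against $\gamma_{n+1}$. By \eqref{eq:mart}, the series
\[
\sum_n\gamma_{n+1}\pscal{A(\theta_{n-1})}{S_{n+1}^\mc-\barS(\theta_n)}
\]
converges a.s. Since $S$ is bounded, $\|A(\theta_n)-A(\theta_{n-1})\|\le C\gamma_n$, and \eqref{eq:goal} follows.\qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
We use the notation of Section~\ref{sec:bias}. Let $\PE_k$ and $\PP_k$ denote conditioning on $\F_k$, and set $\Av(u_n):=\limsup_NN^{-1}\sum_{n\le N}u_n$. In this appendix, the constants $C$ and those implicit in $\asymp$ depend only on the schedule. In particular, they do not depend on $K$, $R$, $k$ or the initial values. The index from which an asymptotic bound holds may depend on all of these.

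Two observations are used in every design. First, for fixed $K$ and initial values, $X_n$ and $r_n$ are bounded. By \eqref{eq:Delta}, when their recursions are unrolled from time $\lfloor n/2\rfloor$, the initial term is smaller than any power of $1/n$. Second,
\begin{equation}\label{eq:tail}
\liminf_n\PP(|\zeta_n|\ge M')>0\qquad\text{whenever }K\ge M'.
\end{equation}
For the shift sampler this is immediate. For the positive sampler, use the central limit theorem if $c>0$, and the event that all $\xi_t$ in the batch equal $K$ if $c=0$.

Let $\varsigma$ be the exponent for which $\tau_n\asymp n^{-\varsigma}$.

\subsection{Designs I and II}
The exponent $p$ was chosen so that $\tau_n^{p-1}\asymp\eta_n$. We first check that, for large $n$,
\begin{equation}\label{eq:Xbound}
\PE_k|X_n|+\PE_k|r_n|\le C\eta_n.
\end{equation}
Since $X_n-r_n=\eta_n\zeta_n$, it suffices to bound one of the two terms. In Design II, unroll $X_n=(1-\delta_\star)X_{n-1}+\eta_n\zeta_n$ and use $\PE|\zeta_j|\le1$. In Design I,
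\[
r_n=(1-\delta_n)r_{n-1}+\{(1-\delta_n)\eta_{n-1}-\eta_n\}\zeta_{n-1}.
\]
As $\eta_n$ is non-increasing, \eqref{eq:Delta} gives
\[
\PE_k|r_n|\le o(\eta_n)+\sum_{n/2<j\le n}\Delta_{j+1:n}(\delta_j\eta_{j-1}+\eta_{j-1}-\eta_j)\le o(\eta_n)+2\eta_{\lfloor n/2\rfloor}.
\]
This proves \eqref{eq:Xbound}.

The optimality condition in \eqref{eq:y} implies
\[
|y_n|+v_n\le|y_{n-1}|+\gamma_n|X_n|,\qquad v_n:=\gamma_n|y_n|^{p-1}\ind_{\{y_n\ne0\}}.
\]
We have $|y_n|\le R^{2-p}v_n/\gamma_n$. Thus Lemma~\ref{lem:weight} applies for $R\le R_0$, with $R_0$ depending only on the schedule. It gives
\[
\Av\big(\PE_k[\,|y_n/\tau_n|^{p-1}\ind_{\{y_n\ne0\}}]\big)\le C\Av\big(\PE_k|X_n|/\eta_n\big).
\]
If $p>1$, Markov's inequality and \eqref{eq:Xbound} yield $\Av(\PP_k(|y_n|>M\tau_n))\le CM^{1-p}$ for all $M>0$. If $p=1$, we are in Design II with $c=0$. Then $\eta_n$ is constant, and $X_n$ is a convex combination of $X_0$ and the $\xi_t$. Hence $\PE_k|X_n|\le1/K+o(1)$ and $\Av(\PP_k(y_n\ne0))\le C/K$.

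In both cases, using \eqref{eq:Xbound} for $r_n$, we find $M$ and $K_0$ depending only on the schedule such that, for $K\ge K_0$,
\[
\Av(\PP_k(G_n^c))\le1/2,\qquad G_n:=\{|y_{n-1}+\gamma_nr_n|\le M\tau_n\}\in\F_{n-1}.
\]

The function $D_n(\zeta)=\Prox_{\gamma_n,g_0}(y_{n-1}+\gamma_nr_n+\tau_n\zeta)$ is non-decreasing, so the last integrand in \eqref{eq:B} is non-negative. For large $n$, the odd map $\Prox_{\gamma_n,g_0}$ sends $\tau_n+\gamma_n\tau_n^{p-1}$ to $\tau_n$, and $\gamma_n\tau_n^{p-1}\le C\tau_n$. With $M':=M+1+C$, we get on $G_n$
\[
D_n(\zeta)\ge\tau_n\quad\text{and}\quad D_n(-\zeta)\le-\tau_n\qquad\text{for all }\zeta\ge M'.
\]
Therefore $B_n\ge\frac12\PP(|\zeta_n|\ge M')\ind_{G_n}$. Choose $K\ge\max(2,K_0,M')$. By \eqref{eq:tail}, the proposition holds with $B_\star:=\frac14\liminf_n\PP(|\zeta_n|\ge M')$.

\subsection{Design III}
Set $s:=1/(p-1)>1$ and $\sigma_n:=\sqrt{\delta_n/m_n}$. Then
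\[
\sigma_n^{s-1}\asymp\gamma_n,\qquad\eta_n=\sigma_n\sqrt{\delta_n}=o(\sigma_n).
\]

\paragraph{The smoothed statistic.}
Up to a negligible term, $X_n$ equals $\sum_{n/2<j\le n}\Delta_{j+1:n}\eta_j\zeta_j$. The variance of this sum does not depend on $K$, and is of order $\eta_n^2/\delta_n=\sigma_n^2$. Each $\xi_t$ contributes an independent centered term bounded by $CK\delta_n/m_n=o(\sigma_n)$. By Lindeberg's theorem and Bernstein's inequality, the standardized sum converges to a standard Gaussian variable, together with all its absolute moments. Hence, for $M\ge1$,
\begin{equation}\label{eq:gauss}
\limsup_n\PE_k|X_n/\sigma_n|^{2s}\le C,\qquad
\limsup_n\PP_k\big(|X_{n-1}|/\sigma_n\notin[1/M,M]\big)\le C/M.
\end{equation}

\paragraph{The delays.}
Let $h(w):=\sign(w)\min(|w|^s,R)$. This is the inverse of $\partial g_0$. It is non-decreasing, with Lipschitz constant $sR^{2-p}$. The optimality condition in \eqref{eq:y} reads
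\begin{equation}\label{eq:w}
y_n^{(i)}=h(w_n^{(i)}),\qquad w_n^{(i)}:=X_n-\frac{y_n^{(i)}-y_{n-1}^{(i)}}{i\gamma_n}.
\end{equation}
Fix $i\in\{1,2\}$, and set
\[
e_n:=|h(X_n)-y_n^{(i)}|,\qquad v_n:=\gamma_n|X_n-w_n^{(i)}|,\qquad f_n:=|h(X_n)-h(X_{n-1})|.
\]
By \eqref{eq:w} and the monotonicity of $h$, the point $y_n^{(i)}$ lies between $y_{n-1}^{(i)}$ and $h(X_n)$. Thus
\[
e_n+iv_n=|h(X_n)-y_{n-1}^{(i)}|\le e_{n-1}+f_n.
\]
Also $e_n\le sR^{2-p}v_n/\gamma_n$, so Lemma~\ref{lem:weight} applies for $R\le R_0$, with $R_0$ depending only on the schedule. Next,
\[
f_n\le s\max(|X_n|,|X_{n-1}|)^{s-1}\big(\delta_n|X_{n-1}|+\eta_n|\zeta_n|\big).
\]
By \eqref{eq:gauss} and the Cauchy--Schwarz inequality, $\PE_kf_n\le C\sigma_n^{s-1}\eta_n\le C\tau_n$ for large $n$. Lemma~\ref{lem:weight} now gives $\Av(\PE_k|X_n-w_n^{(i)}|/\eta_n)\le C$. Define the $\F_{n-1}$-measurable events
\[
G_n(M):=\Big\{\frac1M\le\frac{|X_{n-1}|}{\sigma_n}\le M,\quad\max_{i=1,2}|X_{n-1}-w_{n-1}^{(i)}|\le M\eta_n\Big\}.
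\]
By Markov's inequality and \eqref{eq:gauss}, there is a constant $C_2\ge1$, depending only on the schedule, such that
\begin{equation}\label{eq:good}
\Av\big(\PP_k(G_n(M)^c)\big)\le C_2/M\qquad\text{for all }M\ge1.
\end{equation}

\paragraph{The response to the last batch.}
Fix $M$, work on $G_n(M)$, and let $|\zeta|\le\delta_n^{-1/4}$. The estimates below are uniform over this event and this range. The value $X_n(\zeta):=(1-\delta_n)X_{n-1}+\eta_n\zeta$ equals $X_{n-1}+o(\sigma_n)$. By \eqref{eq:w}, the corresponding $w_n^{(i)}(\zeta)$ is the solution of
\begin{equation}\label{eq:implicit}
h(w)+i\gamma_nw=h(w_{n-1}^{(i)})+i\gamma_nX_n(\zeta).
\end{equation}
It lies between $w_{n-1}^{(i)}$ and $X_n(\zeta)$, so it equals $X_{n-1}(1+o(1))$. For large $n$, all these points lie in the region where $h'(w)=s|w|^{s-1}$. The ratio $u:=h'(X_{n-1})/\gamma_n$ belongs to a compact subset of $(0,\infty)$ that depends only on $M$ and the schedule, and $h'(w_n^{(i)}(\zeta))/\gamma_n=u+o(1)$. Differentiating \eqref{eq:implicit}, we obtain
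\[
\frac{D_n'(\zeta)}{\tau_n}=\frac{2u}{2+u}-\frac u{1+u}+o(1)=\frac{u^2}{(1+u)(2+u)}+o(1)\ge\epsilon_M>0
\]
for large $n$. At $\zeta=0$, both $w_n^{(i)}(0)$ lie within $M\eta_n$ of $X_{n-1}$. The mean value theorem then gives $|D_n(0)|\le C_M\tau_n$. The constants $\epsilon_M$ and $C_M$ depend only on $M$ and the schedule.

Set $M'(M):=1+(1+C_M)/\epsilon_M$. We have shown that $D_n$ is increasing on $[-\delta_n^{-1/4},\delta_n^{-1/4}]$, and that
\[
D_n(\zeta)\ge\tau_n\quad\text{and}\quad D_n(-\zeta)\le-\tau_n\qquad\text{for }M'(M)\le\zeta\le\delta_n^{-1/4}.
\]
Since $\PE\zeta_n^4\le3+K^2$, the event $\{|\zeta_n|>\delta_n^{-1/4}\}$ has vanishing probability and contributes $o(1)$ to the last expectation in \eqref{eq:B}. Hence
\begin{equation}\label{eq:Blow}
B_n\ge\tfrac12\PP\big(|\zeta_n|\ge M'(M)\big)-o(1)\qquad\text{on }G_n(M),
\end{equation}
with a deterministic $o(1)$.

\paragraph{Choice of the constants.}
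Take $M_0:=2C_2$, and then $K\ge\max(2,M'(M_0))$. By \eqref{eq:tail}, the number $B_\star:=\frac14\liminf_n\PP(|\zeta_n|\ge M'(M_0))$ is positive. For any $M\ge M_0$, apply \eqref{eq:Blow} with both $M_0$ and $M$, and use $|B_n|\le4$ outside $G_n(M)$:
\[
B_n\ge2B_\star\ind_{G_n(M_0)}-4\,\ind_{G_n(M)^c}-o(1).
\]
By \eqref{eq:good}, $\liminf_NN^{-1}\sum_{n\le N}\PE_kB_n\ge B_\star-4C_2/M$. We conclude by letting $M\to\infty$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Take $K$ and $R$ as in Proposition~\ref{prop:key}. Let $\mathsf b_n$ stand for $b_n$ in Design I and for $b_n^+$ in Designs II and III. By hypothesis, $\Gamma_N:=\sum_{n\le N}\gamma_n\mathsf b_n\to\infty$. Set
\[
U_N:=\Gamma_N^{-1}\sum_{n\le N}\gamma_n\mathsf b_nB_n\in[-4,4].
\]
The weights $\gamma_n\mathsf b_n$ are non-increasing. By Proposition~\ref{prop:key} and Abel summation, $\liminf_N\PE[U_N|\F_k]\ge B_\star$. Fatou's lemma gives $\PE[\limsup_NU_N|\F_k]\ge B_\star$ for every $k$. Letting $k\to\infty$ and using L\'evy's martingale convergence theorem, we get
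\begin{equation}\label{eq:U}
\limsup_NU_N\ge B_\star\qquad\text{almost surely}.
\end{equation}

Let $\bar\chi_n$ be the second component of $S_n^\mc$. For the positive sampler, $\PE[\chi_t|\G_{t-1}]=\kappa(D(y_n))\xi_{t-1}/K$ when $t\in I_{n+1}$. Hence
\[
\PE[\bar\chi_{n+1}|\F_n]=\frac{\kappa(D(y_n))\,\xi_{t_n}}{Km_{n+1}},
\]
and $\PE[\xi_{t_n}|\F_{n-1},\zeta_n]=\zeta_n/\sqrt{m_n}$ by exchangeability. For the shift sampler, $m_n\ge2$ for large $n$, because $c>0$. Then
\[
\PE[\bar\chi_{n+1}|\F_n]=\frac{\kappa(D(y_n))\,(\xi_{t_n-1}+\xi_{t_n})}{Km_{n+1}},
\]
and $\xi_{t_n-1}$ is centered and independent of $(\F_{n-1},\zeta_n)$. In both cases, for large $n$,
\[
\PE[\bar\chi_{n+1}|\F_{n-1}]=\frac{m_n}{Km_{n+1}}\,\mathsf b_nB_n.
\]
We combine this identity with \eqref{eq:mart} and with Lemma~\ref{lem:reduce}(ii) for the constant function $A=(0,1)$. Since $m_n/m_{n+1}$ and $\gamma_{n+1}/\gamma_n$ tend to $1$, \eqref{eq:U} gives
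\begin{equation}\label{eq:drift}
\limsup_N\Gamma_N^{-1}\sum_{n\le N+1}\gamma_nY_n\ge B_\star/K\qquad\text{almost surely}.
\end{equation}

In \eqref{eq:x1}, a point of the unit circle stays on that circle and is rotated by the angle $\arctan(\gamma_nY_n)=\gamma_nY_n+O(\gamma_n^3)$. These angles tend to zero, and by \eqref{eq:drift} their partial sums are unbounded. Hence every point of the circle is a limit point of $x_n$. This proves (i).

In \eqref{eq:x2}, we have $\gamma_n\le1$ and $|Y_n|\le2$ for large $n$, so the projection is eventually inactive. Therefore
\[
\sum_{n\le N}\gamma_{n+1}x_n=\sum_{n\le N+1}\gamma_nY_n+O(1).
\]
By \eqref{eq:drift}, $\limsup_nx_n/\mathsf b_n\ge B_\star/K$ almost surely. This proves (ii).\qed

\section{Proof of Theorem~\ref{th:loglin}}\label{app:loglin}
\paragraph{The model.}
We start from Design III with $\omega=\ind_{(0,\infty)}$ and $x\in[-2,2]$, and keep its penalty. The constant $K$ is given by Proposition~\ref{prop:key}, and $R\le R_0$ is chosen below. Write $m$ for the batch size. On the states $z=(\xi,\chi)$, consider the log-linear model
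\[
\pi_\theta(z)\propto\pi(z)\exp\big(-y^{(1)}\xi-2y^{(2)}\xi-x\chi\big),
\]
with the two observations $(0,1)$ and $(0,-1)$. Up to a constant, the average log-likelihood is
\[
\ell(\theta)=-\log\sum_\xi\mu(\xi)e^{-(y^{(1)}+2y^{(2)})\xi}-\log\cosh x.
\]
It is concave, both terms are non-positive, and $\ell(0)=0$. Since the penalty vanishes only at $y=0$, we have $\calL=\{0\}$.

Under $\pi_\theta$, the variables $\xi$ and $\chi$ are independent. Let $\mu_y$ be the law of $\xi$ and $\bar\xi(y)$ its mean. The mean of $\chi$ is $-\tanh x$. Thus H\ref{H:l} holds with $S(z)=(\xi,\chi)$, $\phi=0$, and $\Psi$ having rows $(1,0)$, $(2,0)$ and $(0,1)$. Define
\[
P_\theta(z,\tilde z):=\pi_\theta(\tilde z)\Big(1+\kappa(D(y))\frac{(\xi-\bar\xi(y))(\tilde\chi+\tanh x)}{4K}\Big).
\]
This kernel leaves $\pi_\theta$ invariant, satisfies $P_\theta\ge\pi_\theta/2$, and is smooth off the hyperplane $\{D(y)=0\}$. This proves a) and b).

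The sequence $(y_n)$ is the same function of $(\xi_t)$ as in Design III. The difference is that, for $t\in I_n$, the conditional law of $\xi_t$ given $\G_{t-1}$ is now $\mu_{y_{n-1}}$. We show that this change preserves almost-sure properties.

\paragraph{Absolute continuity.}
Recall that $s=1/(p-1)$. By \eqref{eq:y},
\[
|y_n^{(i)}|+i\gamma_n|y_n^{(i)}|^{p-1}\le|y_{n-1}^{(i)}|+i\gamma_n|X_n|.
\]
Multiply by $|y_n^{(i)}|^{3-p}$. The convexity of $u\mapsto u^{4-p}$ and Young's inequality give
\[
\frac{|y_n^{(i)}|^{4-p}}{4-p}+\frac{\gamma_n}2|y_n^{(i)}|^2\le\frac{|y_{n-1}^{(i)}|^{4-p}}{4-p}+C\gamma_n|X_n|^{2s}.
\]
For small $R$, Lemma~\ref{lem:weight} with $\varsigma=\alpha$ yields
\begin{equation}\label{eq:ysq}
\sum_{n=0}^N\|y_n\|^2\le C+C\sum_{n=1}^N|X_n|^{2s},
\end{equation}
with $C$ depending only on the schedule.

Write $X_n=X_n^0+\sum_{j\le n}\delta_j\Delta_{j+1:n}\bar\xi(y_{j-1})$. Here $X_n^0$ is the sum of $\Delta_{1:n}X_0$ and of martingale increments bounded by $2K\delta_j\Delta_{j+1:n}$. By \eqref{eq:Delta} and Azuma's inequality, $\PE|X_n^0|^{2s}=O(\delta_n^s)$. This is summable because $\beta s=2\alpha+\beta>1$.

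Every exponential tilt of $\mu$ has variance at most $K^2$. Hence
\[
|\bar\xi(y)|\le3K^2\|y\|,\qquad\mathrm{KL}(\mu_y\,\|\,\mu)\le3K^2\|y\|^2,
\]
where $\mathrm{KL}$ is the relative entropy. Set $T_N:=\sum_{n=0}^N\PE\|y_n\|^2$. Jensen's inequality, \eqref{eq:Delta} and \eqref{eq:ysq} give
\[
T_N\le C'+C\sum_{j=1}^N\PE|\bar\xi(y_{j-1})|^{2s}\le C'+C''R^{2s-2}T_N.
\]
The constant $C'$ does not depend on $N$, and $C''$ depends only on $K$ and the schedule. Choose $R$ so small that $C''R^{2s-2}\le1/2$. Then $\sup_NT_N<\infty$.

By the chain rule, the law of $(\xi_1,\dots,\xi_t)$ has relative entropy at most $3K^2m\sup_NT_N$ with respect to $\mu^{\otimes t}$. The likelihood ratios therefore form a uniformly integrable martingale. Thus the law of the whole sequence $(\xi_t)_{t\ge1}$ is absolutely continuous with respect to the i.i.d.\ law.

\paragraph{Failure of convergence.}
Under the i.i.d.\ law of Design III, we have $\PE[\kappa(D(y_n))\xi_{t_n}|\F_{n-1}]=B_n/\sqrt m$, and $b_n^+$ is constant. By \eqref{eq:U} and \eqref{eq:mart}, almost surely
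\begin{equation}\label{eq:last}
\limsup_N\frac{\sum_{n\le N}\gamma_{n+1}\kappa(D(y_n))\,\xi_{t_n}}{\sum_{n\le N}\gamma_{n+1}}>0.
\end{equation}
This event depends only on $(\xi_t)_{t\ge1}$, so it also has probability one in the log-linear model. In that model,
\[
\PE[\bar\chi_{n+1}|\F_n]=-\tanh x_n+\frac{\kappa(D(y_n))\,(\xi_{t_n}-\bar\xi(y_n))}{4Km\cosh^2x_n}.
\]
On the event $\{\theta_n\to0\}$, the right-hand side equals $\kappa(D(y_n))\xi_{t_n}/(4Km)+o(1)$. On the same event, $x_n=x_{n-1}+\gamma_nY_n$ for large $n$, so $\sum_n\gamma_nY_n$ converges. By Lemma~\ref{lem:reduce}(ii) and \eqref{eq:mart}, the series $\sum_n\gamma_{n+1}\PE[\bar\chi_{n+1}|\F_n]$ then converges as well, outside a null set. This contradicts \eqref{eq:last}. Hence $\PP(\theta_n\to0)=0$.\qed

\begin{thebibliography}{99}
\bibitem{AMP} C.~Andrieu, \'E.~Moulines and P.~Priouret. Stability of stochastic approximation under verifiable conditions. \emph{SIAM J. Control Optim.} 44, 2005.

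\bibitem{AV} C.~Andrieu and M.~Vihola. Markovian stochastic approximation with expanding projections. \emph{Bernoulli} 20, 2014. arXiv:1111.5421.

\bibitem{AFM} Y.~F.~Atchad\'e, G.~Fort and \'E.~Moulines. On perturbed proximal gradient algorithms. \emph{J. Mach. Learn. Res.} 18, 2017. arXiv:1402.2365.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{CM} Z.~Chen and S.~T.~Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309, 2026.

\bibitem{FMSV} G.~Fort, \'E.~Moulines, A.~Schreck and M.~Vihola. Convergence of Markovian stochastic approximation with discontinuous dynamics. \emph{SIAM J. Control Optim.} 54, 2016. arXiv:1403.6803.

\bibitem{FOS} G.~Fort, E.~Ollier and A.~Samson. Stochastic proximal gradient algorithms for penalized mixed models. arXiv:1704.08891, 2017.

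\bibitem{FF} I.~E.~Frank and J.~H.~Friedman. A statistical view of some chemometrics regression tools. \emph{Technometrics} 35, 1993.

\bibitem{KY} H.~J.~Kushner and G.~G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Second edition, Springer, 2003.

\bibitem{Num} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.

\bibitem{RR} G.~O.~Roberts and J.~S.~Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.} 44, 2007.
\end{thebibliography}

\end{document}
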